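# Convergence Implies Learning in Coverage Control with $M\ge4$ Agents and at Most $2M-2$ Generic Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team that covers an area while estimating the importance density may seem able to settle at a configuration that is optimal only for a wrong estimate. With $M$ agents, such false equilibria typically exist once the density has more than $M$ unknown coefficients. We prove that with up to $2M-2$ coefficients they are almost surely never reached, by any controller. The setting is Bayesian linear regression with Gaussian noise and analytic features, which are either generic (any dimension $D$, $M\ge4$) or a Chebyshev system on an interval. For almost every density, if the agents converge to a centroidal Voronoi configuration of their limiting estimate, then almost surely that estimate is exact. No exploration or excitation condition is needed. The proof rests on a dimension principle valid for all adaptive Gaussian regression designs with bounded regressors. For the same classes of features, the implication fails from $(D+1)M$ coefficients on, provided the model contains a positive density. On an interval this determines the threshold up to one coefficient. In higher dimensions the range between the two bounds remains open.

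**Index Terms:** Coverage Control, Adaptive Control, Closed-Loop Identification, Incomplete Learning, Bayesian Linear Regression

## I. Introduction

Coverage control places mobile agents so that every part of a region, weighted by a density, is close to one of them. Standard controllers drive the agents to the centroids of their Voronoi cells [2], [3]. If the density is unknown, the agents estimate it from measurements along their paths and steer toward the centroids of the estimate.

Consider boats monitoring a pollutant. Once $M$ boats have stopped, they sample only $M$ points. If the model has more than $M$ coefficients, a wrong estimate can match all $M$ readings and also tell the boats to stay where they are. This paper asks whether the team can actually end up in such a state.

### Related Work

The adaptive law of Schwager, Rus and Slotine [4] converges to estimated centroids, and to true centroids under a richness condition on the trajectories. Later schemes enforce learning through random or scheduled exploration [5], [6].

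Our starting point is the one-layer model predictive control (MPC) scheme of Rickenbach et al. [1], which rewards posterior variance with a weight $S$. Its guarantee [1, Theorem 5] is convergence to a centroidal configuration of the *limiting estimate*, with residual variance at most $\Delta H/S$ at reachable positions. The experiment in [1] has four vehicles and five coefficients, so the final positions alone cannot identify the density.

Convergence to a wrong estimate is a classical failure of certainty equivalence [7]–[9], and even of optimal discounted experimentation [10], [11]. Results that avoid ongoing exploration usually rely on diverse exogenous covariates [12] or on identifiability of the controller in closed loop [13]. The closest in spirit is due to Liu [14], who obtains consistency of the least-squares self-tuning regulator from a logarithmic lower bound on information. That analysis concerns one feedback law. Ours does not use the form of the controller.

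Several tools are borrowed. That superefficient estimation is possible only on a null set of parameters goes back to Le Cam [15], with a sequential counterpart due to Rissanen [16]. The Bayesian analysis of least squares follows [17], [18]. The tube estimate is a standard part of tame geometry [21], and dimension counting for generic identifiability appears in [23].

### Contributions

Let $\upsilon$ be the number of features.

1. We prove a dimension principle for adaptive Gaussian regression with bounded regressors (Theorem 1). If $\rho$ directions are excited at a linear rate, the limiting error cannot confine the true parameter to a tame set of dimension less than $\rho$.
2. We deduce that convergence almost surely implies exact learning when $\upsilon\le2M-2$ (Theorem 2). This holds for generic analytic features if $M\ge4$, and for every analytic Chebyshev system on an interval. For these features, the residual variance in [1] is zero on convergent runs, even with $S=0$.
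3. We show that the implication fails when $\upsilon\ge(D+1)M$, for both classes, provided the model contains a positive density (Theorem 3).
4. Under the assumptions of Theorem 2, the plain adaptive Lloyd algorithm and the optimal discounted controller learn the density whenever their limiting estimate is positive (Theorem 4).

We do not settle the range $2M-1\le\upsilon<(D+1)M$. On an interval it consists of one value.

### Outline

Section II formulates the problem and Section III collects the tools. Section IV states the dimension principle. Section V contains the two threshold theorems, and Section VI applies them to three controllers. Section VII concludes. All proofs are in the Appendix.

### Notation

The Euclidean norm and its operator norm are written $\|\cdot\|$. The $j$-th largest eigenvalue of a symmetric matrix is $\lambda_j$, and $x_+=\max\{x,0\}$. The empty set has dimension $-\infty$. Positive constants $c,C$ may change from line to line.

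## II. Problem Formulation

### A. Agents and Measurements

Let $\mathbb A\subset\mathbb R^D$ be a compact convex polytope with nonempty interior. The configuration at time $t\ge1$ is $p_t=(p_{1,t},\dots,p_{M,t})\in\mathbb A^M$. Let $\mathbb D\subset\mathbb A^M$ be the set of configurations with pairwise distinct positions.

**Assumption 1.** The density is $\phi=\Phi\theta$ with $\theta\in\mathbb R^\upsilon$. The known features $\Phi=(\Phi_1,\dots,\Phi_\upsilon)$ are linearly independent on $\mathbb A$ and real analytic on a neighborhood of $\mathbb A$.

Let $X(p)$ be the $M\times\upsilon$ matrix with rows $\Phi(p_i)$. At each step the agents measure

$$m_t=X_t\theta+w_t,\qquad X_t=X(p_t).\tag{1}$$

**Assumption 2.** The parameter $\theta\sim\mathcal N(\mu_0,\Sigma_0)$, with $\Sigma_0\succ0$, and the noises $w_t\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, are mutually independent. The configuration $p_{t+1}$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $m_1,\dots,m_t$ and an independent random seed.

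Any such rule is called a *controller*. This includes every causal feedback acting on known nonlinear dynamics with state, input and collision constraints. The prior is equivalent to Lebesgue measure. Hence, for a given controller, each almost sure statement below also holds almost surely for Lebesgue-almost every fixed $\theta$.

### B. Coverage Control

For a parameter $\mu$, the locational cost is

$$H(p,\mu)=\int_{\mathbb A}\min_i\|q-p_i\|^2\,\Phi(q)\mu\,dq.$$

For $p\in\mathbb D$, let $\mathbb W_{p,i}$ be the Voronoi cell of $p_i$ in $\mathbb A$. Let $R(p)$ be the $DM\times\upsilon$ matrix with blocks

$$R_i(p)=\int_{\mathbb W_{p,i}}(q-p_i)\,\Phi(q)\,dq.$$

We call $p$ *centroidal for $\mu$* if $p\in\mathbb D$, $\mu\ne0$ and $R(p)\mu=0$. If $\Phi\mu>0$ on $\mathbb A$, this says that each agent is at the centroid of its cell, and every minimizer of $H(\cdot,\mu)$ has this property [3].

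We need only a weak form of convergence. A configuration $\bar p$ is *persistent* if every neighborhood $\mathbb O$ of $\bar p$ satisfies

$$\limsup_{t\to\infty}\frac1t\,\#\{s\le t:p_s\in\mathbb O\}>0.$$

By compactness, every trajectory has a persistent configuration. The limit of a convergent trajectory is persistent.

### C. False Equilibria

A pair $(\psi,p)$ is a *false equilibrium* for $\theta$ if

$$\psi\ne0,\qquad X(p)\psi=0,\qquad p\text{ is centroidal for }\theta+\psi.\tag{2}$$

Its *rank* is the rank of $X(p)$. The wrong estimate $\theta+\psi$ then predicts the measurements at $p$ correctly and gives no reason to move.

**Remark 1.** False equilibria are typical when $\upsilon>M$. Suppose that a centroidal configuration $P(\mu)$ depends smoothly on $\mu$ near $\theta$, and that $X(P(\theta))$ has rank $M$. This matrix is the derivative of $\psi\mapsto X(P(\theta+\psi))\psi$ at zero. The implicit function theorem therefore gives a $(\upsilon-M)$-dimensional family of solutions of (2).

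## III. Learning and Geometric Framework

### A. Bayesian Linear Regression

Given $\mathcal F_t$, the parameter has law $\mathcal N(\mu_t,\Sigma_t)$, where

$$\Lambda_t:=\Sigma_t^{-1}=\Sigma_0^{-1}+\sigma^{-2}\sum_{s\le t}X_s^\top X_s,\qquad
\mu_t=\Sigma_t\Big(\Sigma_0^{-1}\mu_0+\sigma^{-2}\sum_{s\le t}X_s^\top m_s\Big).\tag{3}$$

The directions that receive only finite information form the random subspace

$$\mathbb U=\Big\{\psi:\sum_{t\ge1}\|X_t\psi\|^2<\infty\Big\}.$$

The following facts are classical [17], [18].

**Lemma 1.** Almost surely, $\mu_t\to\mu_\infty$ and $\Sigma_t\to\Sigma_\infty$, and the range of $\Sigma_\infty$ is $\mathbb U$. Given $\mathcal F_\infty$, the parameter has law $\mathcal N(\mu_\infty,\Sigma_\infty)$. In particular, $\mu_\infty-\theta\in\mathbb U$ almost surely.

### B. Definable Sets

We call a set or map *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact polytopes. It is closed under Boolean operations, products and projections. We use the following facts [19], [20].

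- A definable set has a finite partition into $C^1$ cells. The partition can be made compatible with finitely many given definable sets, and such that a given definable map is $C^1$ on each cell.
- Definable maps do not increase dimension, and taking closures preserves it. The image of a cell under a definable $C^1$ map has dimension equal to the maximal rank of the map.
- If a definable map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$.
- A definable family of nonempty sets admits a definable selection. In any definable family, the number of connected components is bounded.

A definable subset of $\mathbb R^\upsilon$ is Lebesgue null exactly when its dimension is less than $\upsilon$. We need a uniform version of this fact, cf. [21].

**Lemma 2.** Let $\{S_a\}$ be a definable family of subsets of $\mathbb R^\upsilon$ of dimension less than $\upsilon$, and let $\zeta\sim\mathcal N(0,I)$. There is a constant $C$ such that $\mathbb P(\operatorname{dist}(\zeta,S_a)<\epsilon)\le C\epsilon$ for all $a$ and all $\epsilon\in(0,1]$.

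### C. Feature Classes

For $p\in\mathbb D$ and a function $f$, write

$$\mathsf X_pf=(f(p_i))_i,\qquad \mathsf G_pf=(\nabla f(p_i))_i,\qquad \mathsf R_pf=\Big(\int_{\mathbb W_{p,i}}(q-p_i)f(q)\,dq\Big)_i.$$

Thus $X(p)=\mathsf X_p\Phi$ and $R(p)=\mathsf R_p\Phi$. We also set $G(p)=\mathsf G_p\Phi$.

**Lemma 3.** If $f$ is analytic near $\mathbb A$, these three maps are definable in $p$. Moreover, there is a degree $d$, depending only on $\mathbb A$ and $M$, with the following property. For every $p\in\mathbb D$, both $(\mathsf X_p,\mathsf R_p)$ and $(\mathsf X_p,\mathsf G_p)$ map the polynomials of degree at most $d$ onto $\mathbb R^{(D+1)M}$.

Fix any finite-dimensional space $\mathcal P$ of functions analytic near $\mathbb A$ that contains these polynomials and has dimension at least $\upsilon$. A statement holds for *generic features* if it holds for Lebesgue-almost every $\Phi\in\mathcal P^\upsilon$. Since $\mathcal P$ can contain any prescribed analytic basis, every such basis has generic bases arbitrarily close to it.

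For $D=1$, the features form a *Chebyshev system* if every nonzero combination has at most $\upsilon-1$ zeros in $\mathbb A$, counted with multiplicity [22]. Examples are the polynomials of degree less than $\upsilon$, Gaussians with a common width and distinct centers, and trigonometric polynomials on an interval shorter than their period.

## IV. A Dimension Principle for Adaptive Regression

The first result does not involve coverage.

**Theorem 1.** Consider (1) with the prior and noise of Assumption 2, and with arbitrary uniformly bounded, $\mathcal F_{t-1}$-measurable matrices $X_t$. Let $1\le\rho\le\upsilon$. Let $\mathbb S\subset\mathbb R^\upsilon\times\mathbb R^\upsilon$ be definable, with

$$\dim\{\vartheta:(\psi,\vartheta)\in\mathbb S\}<\rho\qquad\text{for every }\psi.$$

Then, almost surely on the event $\limsup_t\lambda_\rho(\Lambda_t)/t>0$, no $\psi\in\mathbb U$ satisfies $(\psi,\theta)\in\mathbb S$.

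The reason is a conflict between two precisions. To remain unlearned, $\psi$ must lie within $o(t^{-1/2})$ of a subspace of codimension $\rho$ that is known at time $t$. The relation $(\psi,\theta)\in\mathbb S$ would then place $\theta$ within $o(t^{-1/2})$ of a known set of dimension less than $\upsilon$. But $t$ noisy measurements leave an uncertainty of order at least $t^{-1/2}$ in every direction.

The strict inequality cannot be relaxed. For a constant design of rank $\rho$, the error $\mu_\infty-\theta$ is an affine function of $\theta$ whose fibers have dimension exactly $\rho$.

For coverage, Theorem 1 gives a deterministic criterion.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\Theta\subset\mathbb R^\upsilon$ be definable with null complement. Suppose that, for every $\psi\ne0$ and every integer $\rho\ge0$,

$$\dim\{\vartheta\in\Theta:\ \vartheta\text{ has a false equilibrium }(\psi,p)\text{ of rank }\rho\}<\rho.\tag{4}$$

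Then, almost surely,

$$\text{some persistent configuration is centroidal for }\mu_\infty\quad\Longrightarrow\quad\mu_\infty=\theta\ \text{ and }\ \Sigma_\infty=0.\tag{5}$$

For fixed $\psi$, placing all agents on the zero set of $\Phi\psi$ should impose $M$ conditions on $\vartheta$. For $\rho=M$, one thus expects (4) to read $\upsilon-M<M$. The next section makes this count rigorous, including the degenerate equilibria that a controller could seek out.

## V. When Convergence Implies Learning

### A. Few Features

**Theorem 2.** Let Assumptions 1 and 2 hold with $\upsilon\le2M-2$. Suppose that either

- (a) $D=1$ and the features form a Chebyshev system, or
- (b) $D\ge1$, $M\ge4$ and the features are generic.

Then, for every prior, noise level and controller, implication (5) holds almost surely.

In case (b), the exceptional set of features does not depend on the prior, the noise level or the controller. The limiting configuration need not be unique, stable or nondegenerate, and no rate of convergence is assumed.

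**Remark 2.** The proof shows more: almost surely, no false equilibrium $(\psi,\bar p)$ has $\psi\in\mathbb U$ and $\bar p$ persistent. It therefore applies to any estimator whose limiting error lies in $\mathbb U$. Also, case (b) uses the centroid equations only through Lemma 3. It holds for any other $DM$ stationarity equations, linear in the density, that satisfy that lemma.

### B. Many Features

The converse involves the following certainty-equivalent scheme, which never explores.

**Algorithm 1: Adaptive Lloyd iteration.** Choose $p_1\in\mathbb D$. For $t=1,2,\dots$:

1. Measure at $p_t$ and compute $\mu_t$ by (3).
2. If $\Phi\mu_t>0$ on $\mathbb A$, move each agent to the centroid of $\mathbb W_{p_t,i}$ for the density $\Phi\mu_t$. Otherwise set $p_{t+1}=p_t$.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\upsilon\ge(D+1)M$, and let the agents be unconstrained single integrators. Suppose that the features are generic, or that $D=1$ and they form a Chebyshev system. Suppose also that their span contains a positive function. Then there is $\bar p\in\mathbb D$ with the following properties.

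- (a) For every prior and every neighborhood of $\bar p$, some controller keeps the agents in that neighborhood and, with positive probability, yields
$$p_t\to\bar p,\qquad \Phi\mu_\infty>0,\qquad\Phi\theta>0,\qquad R(\bar p)\mu_\infty=0,\qquad R(\bar p)\theta\ne0.$$
- (b) For some prior, Algorithm 1 started at $\bar p$ never moves, and almost surely $R(\bar p)\mu_\infty=0\ne R(\bar p)\theta$.

For example, consider $M$ agents on an interval with a polynomial model. If the degree is at most $2M-3$, every controller that converges to its estimated centroids learns the density. If the degree is at least $2M-1$, some such controller converges to a wrong configuration with positive probability.

## VI. Consequences for Coverage Controllers

### A. One-Layer Coverage MPC

The one-layer learning scheme [1, Algorithm 4] measures at every step and uses the estimator (3). It is therefore a controller in our sense, and Theorem 2 applies directly.

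**Corollary 1.** Let the assumptions of Theorem 2 hold, and run this scheme with any variance weight $S\ge0$. Almost surely, on every run that converges to a centroidal configuration of the limiting estimate, that estimate equals $\phi$ and the posterior variance tends to zero uniformly on $\mathbb A$.

The corollary takes convergence as given. It does not cover a limit in which active collision constraints keep the agents off their centroids.

### B. Adaptive Lloyd Iteration and Optimal Discounted Control

For two further controllers, we prove the required convergence as well.

**Theorem 4.** Let the assumptions of Theorem 2 hold, and let the agents be unconstrained single integrators. Apply either

- (a) Algorithm 1, from any $p_1\in\mathbb D$, or
- (b) a controller minimizing $\mathbb E\sum_{t\ge1}\beta^tH(p_t,\theta)$, for any $\beta\in(0,1)$.

Then, almost surely on the event that $\Phi\mu_\infty>0$ on $\mathbb A$, we have $\mu_\infty=\theta$, and every accumulation point of $p_t$ is centroidal for $\theta$. In case (b), every accumulation point is a global minimizer of $H(\cdot,\theta)$. The event has probability at least $1-2\,\mathbb P(\min_{\mathbb A}\phi\le0)$.

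Part (b) holds however impatient the controller is, in contrast with the incomplete learning found in [10], [11].

## VII. Discussion and Conclusions

The existence of a false equilibrium does not imply that a learning process can reach it. To reach one, the agents must approach it so precisely that they never test their error, and measurement noise can make that precision unattainable. For the features of Theorem 2, this nearly doubles the number of coefficients for which exploration is unnecessary.

Three limitations remain. The results are asymptotic and give no learning rate, so exploration may still improve finite-time performance. For $D\ge2$ they concern generic features: the counts $M=4$, $\upsilon=5$ of the experiment in [1] are in range, but we have not verified (4) for its particular quadratic basis. Finally, the range $2M-1\le\upsilon<(D+1)M$ is open.

## Appendix

### A. Proofs of Lemmas 1–3

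*Proof of Lemma 1.* The martingale $\mu_t=\mathbb E[\theta\mid\mathcal F_t]$ converges, and $\Sigma_t$ decreases. Passing to the limit in conditional characteristic functions gives the law of $\theta$ given $\mathcal F_\infty$.

By (3), $\psi\in\mathbb U$ if and only if $\psi^\top\Lambda_t\psi$ is bounded. If $\psi=\Sigma_\infty v$, then $\Sigma_\infty\preceq\Sigma_t$ gives $\psi^\top\Lambda_t\psi\le v^\top\Sigma_\infty v$. Conversely, if $\psi\in\mathbb U$ and $v\in\ker\Sigma_\infty$, then

$$(v^\top\psi)^2\le(v^\top\Sigma_tv)(\psi^\top\Lambda_t\psi)\to0.$$

Hence $\mathbb U$ is the range of $\Sigma_\infty$. ∎

*Proof of Lemma 2.* We use the classical grid count [21]. Passing to closures, assume that each $S_a$ is closed. There is a uniform bound $b$ on the number of components of the intersection of $S_a$ with an affine subspace. Since $S_a$ is null, some cubical grid of mesh $\epsilon$ has no vertex in $S_a$.

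For each closed grid cube meeting $S_a$, choose a face $F$ of least dimension meeting $S_a$. Then $\dim F\ge1$, and $S_a$ misses the relative boundary of $F$. So the relative interior of $F$ contains a whole component of $S_a\cap\operatorname{aff}F$.

At most $C\epsilon^{1-\upsilon}$ affine hulls of faces of positive dimension meet a cube of fixed size. Each face belongs to at most $2^\upsilon$ grid cubes. Thus at most $Cb\epsilon^{1-\upsilon}$ grid cubes near a given unit cube meet $S_a$. The $\epsilon$-neighborhood of $S_a$ therefore has volume at most $C\epsilon$ in every unit cube. Multiply by the maximum of the Gaussian density on each cube of the integer lattice and sum. ∎

*Proof of Lemma 3.* Definability is clear for $\mathsf X_pf$ and $\mathsf G_pf$. Partition $\mathbb D$ into finitely many semialgebraic pieces on which all Voronoi cells have a fixed combinatorial type. After refining the partition, the cells can be triangulated on each piece by simplices of constant orientation whose vertices are rational in $p$.

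Pull the integral over each simplex back to the standard simplex. It becomes a determinant times a function that is analytic in $p_i$ and the vertices, on a neighborhood of $\mathbb A^{D+2}$. Hence $\mathsf R_pf$ is definable, and it is rational on each piece if $f$ is a polynomial.

For fixed $p$, the components of $(\mathsf X_p,\mathsf R_p)$ are linearly independent signed measures on $\mathbb A$. By the Weierstrass theorem, they are independent on polynomials of some degree. On each piece, failure of independence in degree $d$ is described by the vanishing of the numerators of the maximal minors. These algebraic sets decrease with $d$, so they stabilize by Hilbert's basis theorem. Their intersection misses the piece. Thus one degree works for all $p$.

For $(\mathsf X_p,\mathsf G_p)$, degree $2M-1$ suffices. Indeed, take affine functions $\ell_j$ with $\ell_j(p_j)=0\ne\ell_j(p_i)$. Affine multiples of $\prod_{j\ne i}\ell_j^2$ realize any value and gradient at $p_i$ and vanish to second order at the other agents. ∎

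### B. Proofs of Theorem 1 and Proposition 1

*1) Parametrization.* Decompose $\mathbb S$ into $C^1$ cells, listing the coordinates of $\psi$ first. Each cell has the form

$$\{(\psi,g(\psi,y)):\psi\in\Psi,\ y\in(0,1)^j\},$$

where $j\le\rho-1$, $\Psi$ is a $C^1$ cell, and $g$ is definable and $C^1$. The cell $\Psi$ is a graph over an open subset of a coordinate subspace. Composing with the coordinate projection and adding dummy variables, we extend $g$ to a definable $C^1$ map on an open set $\mathbb O\subset\mathbb R^\upsilon\times\mathbb R^{\rho-1}$.

Fix one such map, a compact set $\mathbb K\subset\mathbb O$ and an integer $K\ge1$. Let $\mathcal E$ be the event that

$$\limsup_t\lambda_\rho(\Lambda_t)/t>1/K,\qquad\theta=g(\psi,y)\ \text{ for some }(\psi,y)\in\mathbb K\text{ with }\psi\in\mathbb U.$$

Countably many such events cover the event to be excluded. It suffices to prove $\mathbb P(\mathcal E)=0$.

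For a subspace $E$ of dimension $\upsilon-\rho$, put

$$S(E)=g\big((E\times\mathbb R^{\rho-1})\cap\mathbb O\big).$$

This set has dimension at most $\upsilon-1$. The affine images of all the sets $S(E)$ form one definable family, to which Lemma 2 applies.

*2) Locating the unlearned direction.* Define the stopping times

$$\tau_n=\inf\{t>n:\lambda_\rho(\Lambda_t-\Lambda_n)\ge t/K\}.$$

They are all finite on $\mathcal E$. When $\tau_n<\infty$, let $E_n$ be spanned by eigenvectors of $\Lambda_{\tau_n}-\Lambda_n$ for its $\upsilon-\rho$ smallest eigenvalues, chosen $\mathcal F_{\tau_n}$-measurably. On $\mathcal E$, every $\psi\in\mathbb U$ satisfies

$$\tau_n\operatorname{dist}(\psi,E_n)^2\le K\psi^\top(\Lambda_{\tau_n}-\Lambda_n)\psi\le K\sigma^{-2}\sum_{s>n}\|X_s\psi\|^2\longrightarrow0.$$

The map $g$ is Lipschitz on a compact neighborhood of $\mathbb K$ in $\mathbb O$. Replacing $\psi$ by its projection on $E_n$ therefore gives

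$$\sqrt{\tau_n}\,\operatorname{dist}(\theta,S(E_n))\longrightarrow0\qquad\text{on }\mathcal E.\tag{6}$$

*3) Posterior uncertainty.* On $\{\tau_n<\infty\}$, set

$$\zeta_n=\Lambda_{\tau_n}^{1/2}(\theta-\mu_{\tau_n}),\qquad S_n=\Lambda_{\tau_n}^{1/2}\big(S(E_n)-\mu_{\tau_n}\big).$$

Given $\mathcal F_{\tau_n}$, the vector $\zeta_n$ is standard Gaussian and $S_n$ is fixed. By Lemma 2,

$$\mathbb P\big(\tau_n<\infty,\ \operatorname{dist}(\zeta_n,S_n)<\epsilon\big)\le C\epsilon,$$

with $C$ independent of $n$. The regressors are bounded, so $\|\Lambda_t\|\le Ct$. Thus (6) implies $\operatorname{dist}(\zeta_n,S_n)\to0$ on $\mathcal E$. Fatou's lemma gives $\mathbb P(\mathcal E)\le C\epsilon$ for all $\epsilon\in(0,1]$. This proves Theorem 1. ∎

*Proof of Proposition 1.* Let $\bar p$ be persistent and centroidal for $\mu_\infty$, and suppose that $\psi=\mu_\infty-\theta\ne0$. By Lemma 1, $\psi\in\mathbb U$. Hence $X_t\psi\to0$ and $X(\bar p)\psi=0$. So $(\psi,\bar p)$ is a false equilibrium, of some rank $\rho$. Almost surely $\theta\in\Theta$, and then (4) forces $\rho\ge1$.

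For $p$ near $\bar p$ and $v$ in the row space of $X(\bar p)$, we have $\|X(p)v\|\ge c\|v\|$. Persistence and the Courant–Fischer theorem give $\limsup_t\lambda_\rho(\Lambda_t)/t>0$.

Apply Theorem 1, for each of the finitely many values of $\rho$, to the set of pairs $(\psi,\vartheta)$ in (4). This set is definable by Lemma 3. It follows that the situation just described has probability zero.

Finally, by Lemma 1, the event $\{\mu_\infty=\theta,\ \Sigma_\infty\ne0\}$ is null. ∎

### C. Proof of Theorem 2

We verify (4) in each case.

*1) Chebyshev systems.* We use the following classical property [22].

> (P) Given at most $\upsilon-1$ interior points of $\mathbb A$, some nonzero combination of the features is alternately nonnegative and nonpositive on the intervals that they delimit.

For $\upsilon-1$ points, take a nonzero combination vanishing at all of them. These zeros are simple and there are no others. For fewer points, add points that tend to an endpoint and take a normalized limit.

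If $\upsilon\le M$, there are no false equilibria. Let $M<\upsilon\le2M-2$. Then $X(p)$ has rank $M$ for every $p\in\mathbb D$.

We claim that any $j=\lfloor\upsilon/2\rfloor$ rows of $R(p)$ are independent. A nontrivial combination of these rows is integration against

$$h(q)=\sum_i a_i(q-p_i)\mathbf 1_{\mathbb W_{p,i}}(q),$$

with at most $j$ nonzero coefficients. This function changes sign at most $2j-1\le\upsilon-1$ times. By (P), some nonzero combination $f$ of the features satisfies $fh\ge0$ almost everywhere. Since $f$ has finitely many zeros, $\int fh>0$. This proves the claim.

For fixed $\psi\ne0$, only finitely many $p$ satisfy $X(p)\psi=0$. For each of them, (2) confines $\vartheta$ to $\ker R(p)-\psi$. This set has dimension at most $\lceil\upsilon/2\rceil\le M-1$. So (4) holds with $\Theta=\mathbb R^\upsilon$.

*2) Generic features: the set of false equilibria.* Put $n=\dim\mathcal P$, $e=\upsilon-M$ and $L=n\upsilon+\upsilon$. The pairs $(\Phi,\vartheta)$ form a space of dimension $L$. Consider the definable set

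$$\mathbb F=\{(\Phi,\mu,\psi,p):\ \Phi\text{ linearly independent},\ \mu\ne0,\ \psi\ne0,\ p\in\mathbb D,\ \mathsf R_p\Phi\mu=0,\ \mathsf X_p\Phi\psi=0\},$$

together with its projection to $(\Phi,\vartheta)$, where $\vartheta=\mu-\psi$.

Let $\mathbb F_0$ be the part on which $\mu$ and $\psi$ are proportional. There $(\mu,\psi,p)$ has $\upsilon+1+DM$ degrees of freedom, and $\Phi$ obeys $(D+1)M$ independent linear conditions by Lemma 3. Thus $\dim\mathbb F_0\le L+1-M<L$.

On the remainder $\mathbb F_1$, the triple has $2\upsilon+DM$ degrees of freedom, with the same number of conditions on $\Phi$. So $\dim\mathbb F_1\le L+e$.

If $e<0$, the projection of $\mathbb F$ is null. By Fubini's theorem, for almost every $\Phi$, almost no $\vartheta$ has a false equilibrium, and (4) follows. From now on, $0\le e\le M-2$.

*3) Generic features: linearized constraints.* Fix a finite partition of $\mathbb D$ into $C^1$ cells on each of which $p\mapsto\mathsf R_p|_{\mathcal P}$ is $C^1$. At a point of $\mathbb F_1$, write $f=\Phi\mu$ and $g=\Phi\psi$.

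The function $g$ is analytic, is not identically zero, and vanishes at each $p_i$. Hence there is a multi-index $\gamma_i$ with

$$\partial^{\gamma_i}g(p_i)=0,\qquad n_i:=\nabla\partial^{\gamma_i}g(p_i)\ne0.$$

Choose the first such index in a fixed ordering by degree. By compactness of $\mathbb A$ and of the unit sphere of $\mathcal P$, only finitely many indices occur. The choice is therefore definable.

Let $V$ be the space of vectors $\dot p$ tangent to the partition cell of $p$ that satisfy $n_i^\top\dot p_i=0$ for all $i$. Then $\dim V\le(D-1)M$. Let $J$ be the derivative of $p\mapsto\mathsf R_pf$ along that cell. Select, definably in $(f,g,p)$, an $M\times DM$ matrix $Y$ of rank $M$ with $YJV=\{0\}$. Call the point of $\mathbb F_1$ *degenerate* if

$$\operatorname{rank}(Y\mathsf R_p\Phi)\le\upsilon-\operatorname{rank}(\mathsf X_p\Phi).\tag{7}$$

*4) Generic features: counting degenerate points.* We show that the degenerate points form a set of dimension less than $L$. Complete $\mu,\psi$ definably to a basis of $\mathbb R^\upsilon$. In this basis, $\Phi$ is given by $(f,g,f_3,\dots,f_\upsilon)\in\mathcal P^\upsilon$. Fix $\operatorname{rank}(\mathsf X_p\Phi)=M-j$. Recall that the $a\times b$ matrices of rank at most $r$ have codimension $(a-r)_+(b-r)_+$.

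First fix $(\mu,\psi,p,g)$. Since $\mathsf X_pg=0$, the $M\times(\upsilon-1)$ matrix $\mathsf X_p(f,f_3,\dots,f_\upsilon)$ has rank $M-j$. By Lemma 3, this matrix is a surjective linear function of $(f,f_3,\dots,f_\upsilon)$, even under the constraint $\mathsf R_pf=0$. The rank condition therefore has codimension $j(e+j-1)$.

Next fix also $f$ and $\mathsf X_p(f_3,\dots,f_\upsilon)$. This fixes $Y$. By Lemma 3 again, $Y\mathsf R_p(f_3,\dots,f_\upsilon)$ is a surjective affine function of the remaining variables, with values in the $M\times(\upsilon-2)$ matrices. By (7), its rank is at most $e+j$.

The degenerate points with this value of $j$ thus have dimension at most $L+e-\kappa_j$, where

$$\kappa_j=j(e+j-1)+(M-e-j)_+(M-2-j)_+.$$

Since $e\le M-2$ and $M\ge4$,

$$\kappa_0\ge2(M-2)>e,\qquad\kappa_1\ge e+M-3>e,\qquad\kappa_j\ge2(e+1)>e\quad(j\ge2).$$

Consequently, $\mathbb F_0$ and the degenerate points project onto a definable null set of pairs $(\Phi,\vartheta)$. For almost every $\Phi$, the features are independent and the corresponding slice of this set is null. Fix such a $\Phi$, and let $\Theta$ be the complement of the slice.

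*5) Generic features: conclusion.* Suppose that (4) fails for some $\psi$ and $\rho$. Consider the pairs $(\vartheta,p)$ with $\vartheta\in\Theta$ for which $(\psi,p)$ is a false equilibrium of rank $\rho$. Partition this set into $C^1$ cells on which the indices $\gamma_i$ are constant and $p$ stays in one cell of the partition of $\mathbb D$. At some point of one of these cells, the projection to $\vartheta$ has rank at least $\rho$.

Let $(\dot\vartheta,\dot p)$ be a tangent vector there. Differentiating $\partial^{\gamma_i}g(p_i)=0$, with $g=\Phi\psi$ fixed, gives $\dot p\in V$. Differentiating $\mathsf R_p\Phi(\vartheta+\psi)=0$ gives

$$\mathsf R_p\Phi\dot\vartheta+J\dot p=0.$$

Hence $Y\mathsf R_p\Phi\dot\vartheta=0$. The kernel of $Y\mathsf R_p\Phi$ thus has dimension at least $\rho$, which is (7). This contradicts $\vartheta\in\Theta$. Proposition 1 completes the proof. ∎

### D. Proof of Theorem 3

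*1) Choice of the configuration.* We find $\mu^*$ with $\Phi\mu^*>0$, and $\bar p$ centroidal for $\mu^*$, such that $X=X(\bar p)$, $R=R(\bar p)$ and $G=G(\bar p)$ satisfy

$$\operatorname{rank}\begin{bmatrix}X\\R\end{bmatrix}=\operatorname{rank}\begin{bmatrix}X\\G\end{bmatrix}=(D+1)M.\tag{8}$$

Every positive density has a centroidal configuration, and its positions lie in the interior of $\mathbb A$.

For a Chebyshev system, any such pair works. The second rank follows from Hermite interpolation. For the first, suppose that the measure

$$\sum_i\big(b_i\delta_{\bar p_i}+a_i(q-\bar p_i)\mathbf 1_{\mathbb W_{\bar p,i}}\,dq\big)$$

annihilates the features. On cell $i$, prescribe the sign of $a_i(q-\bar p_i)$ if $a_i\ne0$. Otherwise prescribe the sign of $b_i$, or an arbitrary constant sign if $b_i=0$. This pattern has at most $2M-1\le\upsilon-1$ changes, so (P) provides a nonzero function $f$ that follows it weakly. In particular, $f(\bar p_i)=0$ whenever $a_i\ne0$. The integral of $f$ against the measure is positive unless all $a_i$ vanish. Then all $b_i$ vanish too, since $X$ has rank $M$.

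For generic features, the triples $(\Phi,\mu,p)$ with $\Phi\mu>0$ and $\mathsf R_p\Phi\mu=0$ form a set of dimension at most $L=\upsilon\dim\mathcal P+\upsilon$. Fix $\mu$, $p$ and $f=\Phi\mu$, and use a basis starting with $\mu$. Both matrices in (8) have a nonzero first column, because $f>0$. By Lemma 3, the other columns of each matrix can be chosen freely. Failure of (8) is thus a proper algebraic condition, and the failing triples have dimension less than $L$. So for almost every $(\Phi,\mu)$ with $\Phi\mu>0$, every centroidal configuration satisfies (8).

*2) Proof of (b).* Take $\mu_0=\mu^*$. By (8), we can choose $\Sigma_0\succ0$ such that $X\theta$ and $R\theta$ are independent. Measurements at $\bar p$ then leave $R\mu_t=0$ for all $t$, so Algorithm 1 never moves. On the other hand, $R\theta$ is a nondegenerate Gaussian vector.

*3) Preparation for (a).* Let $k=DM$, and let the columns of $B$ be an orthonormal basis of $E=\ker X$. Write $\Omega=B^\top\Lambda B$ for the current information on $E$. Waiting at $\bar p$ leaves $\Omega$ unchanged and makes $\Sigma$ decrease to $B\Omega^{-1}B^\top$.

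In a deterministic initial phase, only agent 1 leaves its position, and it stays as close to $\bar p_1$ as we wish. It first visits $\upsilon$ points with independent feature vectors, which exist by analyticity. From then on, during this phase, $\mu_t$ is a nondegenerate Gaussian vector.

Next choose points $q_1,\dots,q_{\upsilon-M-k}$ near $\bar p_1$ whose feature rows complete both matrices in (8) to invertible matrices. This is possible because each determinant is an analytic function of these points that does not vanish identically. Then $R$ and $G$ are both bijective on

$$E'=\{\psi\in E:\Phi(q_j)\psi=0\text{ for all }j\}.$$

As the number of measurements at the $q_j$ grows, $B\Omega^{-1}B^\top$ tends to a positive semidefinite matrix with range $E'$. After finitely many of them, the current value $\Omega_0$ therefore makes

$$T=RB\Omega_0^{-1}B^\top G^\top$$

invertible. The phase ends with a long wait at $\bar p$.

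Put $z=T^{-1}R\mu\in\mathbb R^k$, where $\mu$ is the current estimate. We steer $z$ to zero while adding little to $\Omega$.

*4) Rounds.* A round with parameters $a\in\{1,\dots,k\}$ and $s\ge0$ has two parts. It first displaces coordinate $a$ of $\bar p$ by $h=\sigma\sqrt{s/N}$ for $N$ steps. It then waits at $\bar p$ for $N'$ steps.

Let $G_a$ be row $a$ of $G$. Since $XB=0$, the round adds

$$s\,(G_aB+O(h))^\top(G_aB+O(h))$$

to $\Omega$. Given the past, the increment of $\mu$ is centered Gaussian, with covariance equal to the decrease of $\Sigma$.

Take $N$, $N'$ and the preceding wait large. By the Sherman–Morrison formula, the covariance of the increment of $z$ is then as close as desired to $s'v_av_a^\top$, where

$$v_a=T^{-1}RB\Omega^{-1}B^\top G_a^\top,\qquad s'=\frac{s}{1+sG_aB\Omega^{-1}B^\top G_a^\top}.$$

At $\Omega=\Omega_0$, the vector $v_a$ is the $a$-th coordinate vector $e_a$.

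Let $\xi\sim\mathcal N(0,1)$. Since $\mathbb E|1+b\xi|^{1/2}=1-b^2/8+o(b^2)$, we can fix $b\in(0,1)$ with $c_0:=1-\mathbb E|1+b\xi|^{1/2}>0$. In each round choose $a$ maximizing $|z_a|$, and choose $s$ so that $s'=b^2z_a^2$. For small $z$ and $\Omega$ near $\Omega_0$, this is possible with $s\le2z_a^2$.

Let $W_j=\sum_l|z_l|^{1/2}$ at the start of round $j\ge0$. This function of $z$ is subadditive. Two centered Gaussian vectors with close covariances can be coupled to be close in mean square. So, for any $\delta>0$, the durations can be chosen such that, while $\|v_a-e_a\|\le\eta$,

$$\mathbb E[W_{j+1}\mid\text{past}]\le W_j-(c_0-k\sqrt\eta)\,|z_a|^{1/2}+\delta2^{-j}.$$

Take $\eta=(c_0/2k)^2$. Since $|z_a|^{1/2}\ge W_j/k$, we obtain

$$\mathbb E[W_{j+1}\mid\text{past}]\le(1-\kappa)W_j+\delta2^{-j},\qquad\kappa=c_0/2k.\tag{9}$$

*5) Conclusion.* Fix a small $\epsilon>0$. The controller gives up, and waits at $\bar p$ forever, as soon as $W_0+\dots+W_j>\epsilon$. The rounds that it performs then satisfy $\sum s\le2\sum W_j^4\le2\epsilon^4$. Hence $\|\Omega-\Omega_0\|\le C\epsilon^4$ at all times. For small $\epsilon$, this justifies (9) in every round performed.

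Choose $\delta=\kappa\epsilon/12$, and suppose that $W_0\le\delta$. Summing (9) shows that the sum of the $W_j$, up to and including the index of giving up, has expectation at most $3\delta/\kappa=\epsilon/4$. By Markov's inequality, the controller gives up with probability at most $1/4$.

Let $t_0$ be the end of the initial phase. If its final wait is long enough,

$$\mathbb E\big[\|\mu_\infty-\mu_{t_0}\|^2\mid\mathcal F_{t_0}\big]=\mathbb E\big[\operatorname{tr}(\Sigma_{t_0}-\Sigma_\infty)\mid\mathcal F_{t_0}\big]\le C\epsilon^4.$$

With positive probability, $\mu_{t_0}$ is so close to $\mu^*$ that $W_0\le\delta$ and $\|\mu_{t_0}-\mu^*\|\le\epsilon$. For small $\epsilon$, Chebyshev's inequality then gives $\Phi\mu_\infty>0$ with conditional probability at least $3/4$.

So, with positive probability, the controller never gives up and $\Phi\mu_\infty>0$. On this event $W_j\to0$, which gives $R\mu_\infty=0$ and $p_t\to\bar p$. Moreover, $\Omega$ is bounded, so $\mathbb U=E$.

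By Lemma 1, $\theta$ is then conditionally a nondegenerate Gaussian vector on $\mu_\infty+E$. Since $R$ maps $E$ onto $\mathbb R^k$, we have $R\theta\ne0$ almost surely. Finally, $\Phi\theta>0$ with positive conditional probability. ∎

### E. Proof of Theorem 4

Let $\mathcal E_+$ be the event that $\Phi\mu_\infty>0$ on $\mathbb A$. We show that, almost surely on $\mathcal E_+$, every accumulation point of $p_t$ is centroidal for $\mu_\infty$. A persistent configuration exists and is an accumulation point, so Theorem 2 then gives $\mu_\infty=\theta$.

*1) Algorithm 1.* Put $\Delta_t=H(p_t,\mu_t)-H(p_{t+1},\mu_t)$. If the agents stay, $\Delta_t=0$. Otherwise, the parallel axis identity and the optimality of Voronoi cells give

$$\Delta_t\ge\frac{\|R(p_t)\mu_t\|^2}{\int_{\mathbb A}\Phi(q)\mu_t\,dq}.\tag{10}$$

Since $H$ is linear in its second argument,

$$H(p_{t+1},\mu_{t+1})=H(p_t,\mu_t)-\Delta_t+H(p_{t+1},\mu_{t+1}-\mu_t).$$

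The last terms are martingale differences with total variance at most $C\operatorname{tr}\Sigma_0$, so their series converges. The sequence $H(p_t,\mu_t)$ is almost surely bounded. Hence $\sum_t\Delta_t<\infty$, and (10) gives $R(p_t)\mu_\infty\to0$ on $\mathcal E_+$.

As $R$ is continuous on $\mathbb D$, it remains to exclude accumulation points outside $\mathbb D$, as is done for a fixed density in [24]. Suppose that, along a convergent subsequence, the set $I$ of agents tending to some point has at least two elements. Their cells eventually cover a fixed neighborhood of that point in $\mathbb A$. Along a further subsequence, the cell of one agent $i\in I$ has volume at least $v>0$.

Take $j\in I\setminus\{i\}$, and let $u_t$ be the unit vector from $p_{j,t}$ to $p_{i,t}$. The cell of $i$ lies on one side of their bisector, and a slab of width $s$ meets $\mathbb A$ in volume at most $Cs$. Therefore

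$$u_t^\top R_i(p_t)\mu_\infty\ge cv^2-C\|p_{i,t}-p_{j,t}\|.$$

This contradicts $R(p_t)\mu_\infty\to0$.

*2) Optimal discounted control.* Let $H_*(\mu)=\min_pH(p,\mu)$. Conditioning first on $\mathcal F_\infty$ shows that, for every $s$,

$$\mathbb E[H(p_s,\theta)\mid\mathcal F_t]\ge\mathbb E[H_*(\mu_\infty)\mid\mathcal F_t].$$

Given $\mathcal F_t$, an optimal controller almost surely does no worse than waiting forever at a minimizer of $H(\cdot,\mu_t)$. Thus

$$H(p_{t+1},\mu_t)+\frac{\beta}{1-\beta}\,\mathbb E[H_*(\mu_\infty)\mid\mathcal F_t]\le\frac{H_*(\mu_t)}{1-\beta}.$$

Both the conditional expectation and $H_*(\mu_t)$ tend to $H_*(\mu_\infty)$. So every accumulation point of $p_t$ minimizes $H(\cdot,\mu_\infty)$. On $\mathcal E_+$, it is therefore centroidal for $\mu_\infty$.

*3) Probability of positivity.* Outside $\mathcal E_+$, there is an $\mathcal F_\infty$-measurable point $q$ with $\Phi(q)\mu_\infty\le0$. By Lemma 1, $\phi(q)\le0$ with conditional probability at least $1/2$. Hence $1-\mathbb P(\mathcal E_+)\le2\,\mathbb P(\min_{\mathbb A}\phi\le0)$. ∎
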